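\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\unif}{\mathrm{unif}}

\title{Discrete mixture representations of uniform and noncentral
families: a proof by telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baringhaus and Gr\"ubel proved that the uniform distributions on bounded
intervals, and the noncentral families generated by symmetric unimodal
densities, have discrete mixture representations. We obtain both results
from one telescoping sum, which also gives the mixing coefficients in
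closed form. The argument needs only a lower semicontinuous density, and
we show that for noncentral families this condition is also necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $P_\theta$, $\theta\in\Theta$, be distributions on the real line. A
\emph{discrete mixture representation} of this family consists of
distributions $Q_i$, indexed by a countable set $E$ and not depending on
$\theta$, and probability mass functions $w_\theta$ on $E$ such that
\begin{equation}\label{eq:mixdef}
   P_\theta \,=\, \sum_{i\in E} w_\theta(i)\, Q_i
   \quad\text{for all }\theta\in\Theta.
\end{equation}
The $Q_i$ are called mixing distributions and the $w_\theta(i)$ mixing
coefficients.

If $X$ has distribution $\mu$, then the distributions of $(X+\theta)^2$,
or those of $|X+\theta|$, form the \emph{noncentral family} of $\mu$. For
standard normal $X$ the Poisson expansion of the noncentral chi-squared
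distributions is a representation of the form~\eqref{eq:mixdef}.
Baringhaus and Gr\"ubel~\cite{BGnoncentral} asked whether there are
analogues for the Cauchy and the double exponential distribution. Their
answer in~\cite{BG} is an existence result in two parts: the uniform
distributions have an explicit representation over the dyadic intervals
\cite[Theorem~1]{BG}, and the noncentral family of any symmetric unimodal
density has a representation \cite[Theorem~4]{BG}. This result is our
subject.

The proof in~\cite{BG} has two stages. First an interval is decomposed
along the binary expansions of its endpoints, with separate arguments for
binary rational endpoints and for intervals not contained in $(0,1)$. Then
$\mu$ is written as a continuous mixture of uniform distributions, as
in~\cite[p.~158]{Feller}, and the two mixtures are composed. A shorter
two-stage argument is contained in earlier work of Li and
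El~Gamal~\cite{LEG1,LEG2} on the simulation of random variables. In
\cite[Sections~II and~III]{LEG2} they slice an almost everywhere continuous
density into its superlevel sets, decompose each of these into maximal
dyadic cubes, and integrate over the level.

We use a single stage: at almost every point, the density is the sum of
the increments of its infima over the dyadic intervals containing that
point. Taking differences of step function minorants is not a new idea. It
is outlined at the beginning of \cite[Section~2]{BG}, subject to a
convergence condition and with a mention of two-sided filtrations, and it
is carried out for locally Riemann integrable densities in
\cite[Theorem~11(b)]{BG}. For decreasing densities on $[0,1]$ the same
increments are the heights of the rectangles of Choi and Li
\cite[Definition~6]{ChoiLi}. Our observation is that, if the sum is taken
pointwise and over all scales $2^m$, $m\in\bZ$, then its convergence is
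immediate and both theorems, coefficients included, follow by substitution.

Section~\ref{sec:existence} contains the identity, the two theorems and a
comparison of the proofs. In Section~\ref{sec:necessity}, which is not
needed for these, we determine all $\mu$ whose noncentral family has a
discrete mixture representation. Section~\ref{sec:summ} is a summary. The
proofs are in the appendix and use no result from the papers cited above.

\section{Existence of representations}\label{sec:existence}

Let $E$ be the countable set of open dyadic intervals
\begin{equation*}
   I=\bigl(k2^m,(k+1)2^m\bigr),\qquad k,m\in\bZ.
\end{equation*}
We write $|I|=2^m$ for the length of $I$ and $\unif(I)$ for the uniform
distribution on $I$. The \emph{parent} of $I$ is the dyadic interval of
twice the length that contains $I$,
\begin{equation}\label{eq:parent}
   I^*=\begin{cases}
        \bigl(k2^m,(k+2)2^m\bigr), & k\text{ even},\\[1mm]
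        \bigl((k-1)2^m,(k+1)2^m\bigr), & k\text{ odd}.
       \end{cases}
\end{equation}
A density is a Borel function $f:\bR\to[0,\infty]$ with Lebesgue
integral~$1$. Since $I\subset I^*$ and $\int_I f\le 1$, every density
satisfies
\begin{equation}\label{eq:bounds}
   0\,\le\,\inf_{I^*}f\,\le\,\inf_I f\,\le\,\frac{1}{|I|}.
\end{equation}
Hence the numbers
\begin{equation}\label{eq:weights}
   w_f(I)\,:=\,|I|\,\Bigl(\inf_I f-\inf_{I^*}f\Bigr),\qquad I\in E,
\end{equation}
are finite and nonnegative. Recall that $f$ is lower semicontinuous at $x$
if $\liminf_{y\to x}f(y)\ge f(x)$. This holds at every point of continuity.

\begin{proposition}\label{prop:telescope}
If a distribution $P$ has a density $f$ that is lower semicontinuous at
almost every point, then $w_f$ is a probability mass function on $E$ and
\begin{equation}\label{eq:telescope}
   P\,=\,\sum_{I\in E} w_f(I)\,\unif(I).
\end{equation}
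\end{proposition}

The mixing distributions in~\eqref{eq:telescope} do not depend on $P$, so
any family of such distributions has a discrete mixture representation.
The two theorems of Baringhaus and Gr\"ubel correspond to two choices
of~$f$.

\begin{theorem}[{\cite[Theorem~1]{BG}}]\label{thm:unif}
Let $-\infty<a<b<\infty$. Denote by $C(a,b)$ the set of dyadic intervals
$(k2^m,(k+1)2^m)\subset(a,b)$ for which either $k$ is even and
$(k+2)2^m>b$, or $k$ is odd and $(k-1)2^m<a$. Then
\begin{equation*}
   \unif(a,b)\,=\,\sum_{I\in C(a,b)}\frac{|I|}{b-a}\,\unif(I).
\end{equation*}
\end{theorem}

For the second theorem let $T(x)=|x|$ or $T(x)=x^2$, let $X$ have
distribution $\mu$, and let $P_\theta$ be the distribution of
$T(X+\theta)$. We write $Q^T$ for the image of a distribution $Q$
under~$T$.

\begin{theorem}[{\cite[Theorem~4]{BG}}, with coefficients]
\label{thm:noncentral}
Let $\mu$ be a symmetric distribution with a density $f$ that is weakly
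decreasing on $\bR_+$. Then $\{P_\theta:\,\theta\in\bR\}$ has the discrete
mixture representation
\begin{equation*}
   P_\theta\,=\,\sum_{I\in E} w_{f_\theta}(I)\,\unif(I)^T,
   \qquad\text{where } f_\theta(x):=f(|x-\theta|).
\end{equation*}
\end{theorem}

\begin{remark}\label{rem:compare}
(a) For an indicator function, the proof of
Proposition~\ref{prop:telescope} reduces to the textbook decomposition of
an open set into maximal dyadic intervals; see
\cite[Chapter~1]{SteinShakarchi} and \cite[Definition~1]{LEG2}. This
already removes the binary expansions, the case distinctions for the
endpoints and the rescaling from the proof in~\cite{BG}.

(b) The further saving, over both~\cite{BG} and~\cite{LEG2}, is that the
same few lines apply to a general density, so that the second stage
disappears. No mixing measure has to be constructed and no level sets have
to be examined. There is also no integration over a continuous parameter,
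and hence no question of measurability of the coefficients.

(c) The argument for \cite[Theorem~11(b)]{BG} uses the convergence of
lower Riemann sums on each unit interval and then reassembles the
normalized pieces. It does not give the coefficients in
Theorem~\ref{thm:unif}, as it uses no interval of length greater than~$1$.
It also assumes local boundedness, whereas Theorem~\ref{thm:noncentral}
allows densities such as $|x|^{-1/2}/4$ on $(-1,1)$. In the other
direction, Proposition~\ref{prop:telescope} contains that result, because
Riemann integrable functions are almost everywhere continuous.
\end{remark}

\begin{example}\label{ex:cauchy}
For $I=(p,q)$ let $r_\theta(I):=\max\{|p-\theta|,|q-\theta|\}$. If the
density in Theorem~\ref{thm:noncentral} is continuous, then
$\inf_I f_\theta=f(r_\theta(I))$. For the double exponential and the
Cauchy distribution the mixing coefficients are therefore
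\begin{equation*}
   \frac{|I|}{2}\Bigl(e^{-r_\theta(I)}-e^{-r_\theta(I^*)}\Bigr)
   \quad\text{and}\quad
   \frac{|I|}{\pi}\Bigl(\frac{1}{1+r_\theta(I)^2}
                        -\frac{1}{1+r_\theta(I^*)^2}\Bigr)
\end{equation*}
respectively.
\end{example}

\section{Necessity of semicontinuity}\label{sec:necessity}

Symmetry and monotonicity enter Theorem~\ref{thm:noncentral} only by
providing a density to which Proposition~\ref{prop:telescope} applies. One
might hope to reach further distributions $\mu$ by adapting the mixing
distributions to $\mu$, as is done in~\cite{BGnoncentral}. The next result,
which we have not found in the literature, shows that this is impossible.
In (iii) and (iv) the mixing distributions are arbitrary, and the
coefficients need not be measurable in~$\theta$.

\begin{theorem}\label{thm:converse}
Let $\mu$ be any distribution on $\bR$ and let $X$ have distribution
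$\mu$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\mu$ has a density that is lower semicontinuous on $\bR$.
\item[\rm(ii)] $\mu$ is a mixture of the distributions $\unif(I)$,
   $I\in E$.
\item[\rm(iii)] The distributions of $X+\theta$, $\theta\in\bR$, have a
   discrete mixture representation.
\item[\rm(iv)] The noncentral distributions $P_\theta$, $\theta\ge0$, have
   a discrete mixture representation.
\end{itemize}
\end{theorem}

The step from (iv) to (i) averages over translations in order to produce
continuous functions, a device familiar from the convolution proof of
Steinhaus' theorem on difference sets.

\begin{example}\label{ex:cantor}
Let $\mu$ be the uniform distribution on a symmetric, compact and nowhere
dense set of positive Lebesgue measure. Every interval contains a
subinterval of $\mu$-measure $0$, while a lower semicontinuous density is
positive on some interval. Thus (i) fails. A similar set is used in
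\cite[Theorem~11(c)]{BG} to show that (ii) can fail. By
Theorem~\ref{thm:converse}, the noncentral family of $\mu$ has no discrete
mixture representation at all, although $\mu$ is symmetric and has a
bounded density.
\end{example}

\section{Summary and outlook}\label{sec:summ}

The coefficients~\eqref{eq:weights} give both existence theorems
of~\cite{BG}, and they represent every location family and every
noncentral family on the line that has a discrete mixture representation.
Proposition~\ref{prop:telescope} and its proof carry over to $\bR^d$, with
dyadic cubes in place of intervals and $|I|$ denoting volume. The method
does not produce smooth mixing distributions, such as those in the
chi-squared case. It would be interesting to know which $\mu$ admit a
representation with real analytic mixing densities.

\section*{Appendix: Proofs}

\noindent\textbf{Proof of Proposition~\ref{prop:telescope}.\ }
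Let $x$ be a point at which $f$ is lower semicontinuous and which is not
an endpoint of a dyadic interval. Almost every $x$ qualifies. For each
$m\in\bZ$ exactly one $I_m\in E$ of length $2^m$ contains $x$, and
$I_m^*=I_{m+1}$. As $n\to\infty$ we have $\inf_{I_{-n}}f\to f(x)$ by
semicontinuity, and $\inf_{I_n}f\to0$ by~\eqref{eq:bounds}. Hence
\begin{equation*}
   \sum_{I\in E} w_f(I)\,\frac{1_I(x)}{|I|}
   \,=\,\sum_{m\in\bZ}\Bigl(\inf_{I_m}f-\inf_{I_{m+1}}f\Bigr)
   \,=\,\lim_{n\to\infty}\Bigl(\inf_{I_{-n}}f-\inf_{I_n}f\Bigr)
   \,=\,f(x).
\end{equation*}
All terms are nonnegative, so termwise integration over a Borel set $A$
gives~\eqref{eq:telescope}, and $A=\bR$ gives $\sum_{I\in E}w_f(I)=1$.
\qed

\medbreak
\noindent\textbf{Proof of Theorem~\ref{thm:unif}.\ }
Apply Proposition~\ref{prop:telescope} to $f=1_{(a,b)}/(b-a)$. Here
$\inf_I f$ is $1/(b-a)$ if $I\subset(a,b)$, and $0$ otherwise. Thus
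$w_f(I)=|I|/(b-a)$ if $I\subset(a,b)$ and $I^*\not\subset(a,b)$, and
$w_f(I)=0$ otherwise. By~\eqref{eq:parent}, the first case occurs exactly
if $I\in C(a,b)$.
\qed

\medbreak
\noindent\textbf{Proof of Theorem~\ref{thm:noncentral}.\ }
By symmetry, $f_\theta$ is a density of $X+\theta$. It is monotone on
either side of $\theta$, so it has at most countably many discontinuities.
Apply Proposition~\ref{prop:telescope} to $f_\theta$ and
evaluate~\eqref{eq:telescope} at $T^{-1}(A)$, for $A$ a Borel set.
\qed

\medbreak
\noindent\textbf{Proof of Theorem~\ref{thm:converse}.\ }
By Proposition~\ref{prop:telescope}, (i) implies (ii) and (iii). A sum of
nonnegative multiples of indicators of open sets is lower semicontinuous,
so (ii) implies (i). Passing to images under $T$ shows that (iii)
implies~(iv).

Now assume (iv), with mixing distributions $Q_i$. Taking images under
$x\mapsto|x|^{1/2}$ if necessary, we may suppose that $P_\theta$ is the
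distribution of $|X+\theta|$. Call a function $g\ge0$ a \emph{minorant} if
$\int_A g(x)\,dx\le\mu(A)$ for all Borel sets $A$. We claim that for each
$\epsilon>0$ there is a continuous minorant with integral greater than
$1-2\epsilon$.

Choose $n\in\bN$ with $\bP(X<-n)<\epsilon$. Let $\mathcal H$ be the
countable set of those finite linear combinations of the $Q_i$ that have
nonnegative rational coefficients and total mass greater than
$1-\epsilon$. Truncating~\eqref{eq:mixdef} and rounding its coefficients
down shows that the sets
\begin{equation*}
   K_H:=\{\theta\in[n,n+1]:\,H\le P_\theta\},\qquad H\in\mathcal H,
\end{equation*}
cover $[n,n+1]$. They are closed, because $H\le P_\theta$ holds if and
only if $\int\psi\,dH\le\bE\,\psi(|X+\theta|)$ for all bounded continuous
$\psi\ge0$, and the right hand side is continuous in $\theta$. By Baire's
theorem, some $K_H$ contains an interval of positive length. Fix this $H$
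and a continuous density $\varphi$ that vanishes outside $K_H$.

Let $\theta\in K_H$. The variable $|X+\theta|-\theta$ equals $X$ unless
$X<-\theta\le-n$, in which case it equals $-X-2\theta$. Therefore, for all
Borel sets $A$,
\begin{equation*}
   H(A+\theta)\,\le\,\bP\bigl(|X+\theta|-\theta\in A\bigr)
   \,\le\,\mu(A)+\bP\bigl(X<-n,\ -X-2\theta\in A\bigr).
\end{equation*}
Integrating with respect to $\varphi(\theta)\,d\theta$ and using Fubini's
theorem we obtain
\begin{equation}\label{eq:hs}
   \int_A h(x)\,dx\,\le\,\mu(A)+\int_A s(x)\,dx,
\end{equation}
where
\begin{equation*}
   h(x):=\int\varphi(y-x)\,H(dy),\qquad
   s(x):=\frac12\int_{(-\infty,-n)}
            \varphi\Bigl(-\frac{x+y}{2}\Bigr)\,\mu(dy).
\end{equation*}
Both functions are continuous by dominated convergence. Moreover,
$\int h=H(\bR)>1-\epsilon$ and $\int s=\bP(X<-n)<\epsilon$.
Applying~\eqref{eq:hs} to $A\cap\{h>s\}$ shows that $\max\{h-s,0\}$ is a
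minorant, and this proves the claim.

We may thus choose continuous minorants $g_j$, $j\in\bN$, with
$\int g_j\to1$. The maximum of two minorants $g,g'$ is a minorant, as is
seen by splitting $A$ along $\{g\ge g'\}$. By monotone convergence, the
lower semicontinuous function $f:=\sup_j g_j$ is a minorant too, and it
has integral~$1$. The inequalities $\int_A f\le\mu(A)$ and
$\int_{\bR\setminus A}f\le\mu(\bR\setminus A)$ add up to an equality, so
each of them is an equality. Hence $f$ is a density of~$\mu$.
\qed

\begin{thebibliography}{9}

\bibitem{BGnoncentral} {\sc Baringhaus, L. and Gr\"ubel, R.} (2020).
Mixture representations of noncentral distributions.
{\em Comm. Statist. Theory Methods}.
DOI: 10.1080/03610926.2020.1738487. arXiv:2206.10236.

\bibitem{BG} {\sc Baringhaus, L. and Gr\"ubel, R.} (2021).
Discrete mixture representations of parametric distribution families:
geometry and statistics. {\em Electron. J. Stat.} 15, 37--70.
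arXiv:2206.11094.

\bibitem{ChoiLi} {\sc Choi, C. F. and Li, C. T.} (2021).
Multiple-output channel simulation and lossy compression of probability
distributions. arXiv:2105.01045.

\bibitem{Feller} {\sc Feller, W.} (1971).
{\em An Introduction to Probability Theory and Its Applications},
Vol.~II, 2nd ed. Wiley, New York.

\bibitem{LEG1} {\sc Li, C. T. and El Gamal, A.} (2016).
Distributed simulation of continuous random variables. arXiv:1601.05875.

\bibitem{LEG2} {\sc Li, C. T. and El Gamal, A.} (2016).
A universal coding scheme for remote generation of continuous random
variables. arXiv:1603.05238.

\bibitem{SteinShakarchi} {\sc Stein, E. M. and Shakarchi, R.} (2005).
{\em Real Analysis: Measure Theory, Integration, and Hilbert Spaces.}
Princeton University Press, Princeton.

\end{thebibliography}

\end{document}
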